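# The Minimum Hellinger Distance Estimator under High-Dimensional Normal Models: The Basu–Lindsay Approach at Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel based minimum divergence estimators combine robustness with full efficiency in fixed dimension, but they rest on a density estimate and so face the curse of dimensionality. We study the Basu–Lindsay estimator of the mean and covariance of a $d$-variate normal distribution. We use a Gaussian kernel and any $S$-divergence with $\alpha=0$ and $-1<\lambda<0$, which includes the Hellinger distance. An adversary replaces a fraction $\epsilon$ of the $n$ observations.

If the bandwidth matrix is fixed before the contamination, a bounded error requires $n$ to be exponential in $\epsilon d$. We then select the matrix from the data, by making the fitted covariance as small as possible. For every $\gamma<1$, the resulting estimator is within $O\{(\epsilon+(d/n)^\gamma)\log n\}$ of the maximum likelihood estimator of the uncontaminated sample, with high probability, provided this quantity is small. It is therefore fully efficient at the model when $d\log^3n\le n$. For $n\ge d^{1+\theta}$ and small $\epsilon$, a version of the rule attains the minimax contamination rates up to a factor $\log(1/\epsilon)$. The results are statistical, and no fast algorithm is claimed.

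## 1 Introduction

Beran (1977) showed that minimizing the Hellinger distance between a kernel density estimate and a model can give an estimator that is both robust and asymptotically efficient. Tamura and Boos (1986) treated multivariate location and covariance, and Lindsay (1994) developed the theory of general disparities. Basu and Lindsay (1994) smoothed the model with the same kernel as the data, so that the bandwidth need not vanish. They called a kernel *transparent* if this smoothing costs no efficiency. Their main example was the Gaussian kernel under the normal model. Ghosh and Basu (2017) extended the approach to the $S$-divergences, and Roy et al. (2026) to a still larger family.

All of this theory keeps the dimension $d$ fixed. Even at a fixed isotropic bandwidth, the convergence bounds for the smoothed data density carry constants exponential in $d$ (Goldfeld et al., 2020). High-dimensional robust statistics has accordingly used other tools.

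- Chen et al. (2018) found the minimax rate $\sqrt{d/n}+\epsilon$ for the normal mean and covariance, using depth. See also Minasyan and Zhivotovskiy (2023).
- Diakonikolas et al. (2016) and Lai et al. (2016) introduced spectral algorithms. Dalalyan and Minasyan (2022) obtained an efficient and nearly minimax estimator of the mean when the covariance is known.
- Gao et al. (2019) replaced the divergence by a restricted variational lower bound.
- Iverson et al. (2026) studied how far contamination moves an estimator of the mean from its value on the clean sample.

To our knowledge, it was not known whether the kernel based estimator itself can remain robust and efficient when $n$ is polynomial in $d$. We show that it can under the normal model with both parameters unknown, for $\alpha=0$ and $-1<\lambda<0$. What matters is the *shape* of the bandwidth matrix.

Ghosh and Basu (2017) emphasize that smoothing the model makes the bandwidth unimportant. In high dimension the opposite holds. Every matrix fixed before the contamination needs an exponentially large sample (Theorem 1). A matrix selected from the contaminated data needs a nearly linear one, as long as $\epsilon$ is small (Theorem 2). The selection rule is affine equivariant and uses neither $\epsilon$ nor a pilot estimate of the parameters.

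The proof has three ingredients.

1. The kernel estimate converges uniformly over all bandwidth matrices whose inverse has small trace, at a rate governed by $n/d$.
2. For such matrices, transparency makes the error one-sided. Outliers can inflate the fitted covariance, but can hardly deflate it.
3. A fixed point argument produces one matrix under which the fitted covariance is inflated in no direction.

Two ideas are borrowed from the spectral algorithms. One is that a small covariance certifies a good mean. The other is the use of trace one matrices to score outliers (Dong et al., 2019).

Section 2 derives an exact weighted form of the estimator, and Section 3 treats fixed bandwidths. The selection rule is defined in Section 4. Section 5 proves the uniform convergence result and Section 6 the main theorem. Section 7 contains some closing remarks.

## 2 The Minimum $S^*$-Divergence Estimator and its Estimating Equation

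We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\preceq$ for the Loewner order, and $|y|_Q^2=y^TQy$. The standard normal density is $\phi$. The Hellinger distance is $\rho(p,q)=\|\sqrt p-\sqrt q\|_2$. Its square is at most the $L_1$ distance, and also at most the Kullback–Leibler divergence. The positive constants $c,C$ may change from line to line and depend only on $\lambda$, unless stated otherwise.

Let $\tilde y_1,\dots,\tilde y_n$ be independent $N_d(\mu_0,\Sigma_0)$ vectors with $\Sigma_0\succ0$, and let $(\tilde\mu,\tilde\Sigma)$ be their maximum likelihood estimator (MLE). An *$\epsilon$-contaminated sample* is any sequence $y_1,\dots,y_n$ with $y_i\ne\tilde y_i$ for at most $\epsilon n$ indices. Here $0\le\epsilon\le1/2$.

Fix $\lambda\in(-1,0)$ and put $A=1+\lambda$ and $B=-\lambda$. The $S$-divergence with $\alpha=0$ is
$$S_{(0,\lambda)}(g,f)=\frac1{AB}\Big(1-\int g^Af^B\Big).$$
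We call the integral the *affinity*. The choice $\lambda=-1/2$ gives $2\rho^2$. By Hölder's inequality, for any set $F$,
$$\int g^Af^B\le g(F)^A+f(F^c)^B. \tag{1}$$

Let $H\succ0$ be a bandwidth matrix. The minimum $S^*$-divergence estimator $(\hat\mu_H,\hat\Sigma_H)$ minimizes the divergence between $n^{-1}\sum_iN(y_i,H)$ and $N(\mu,\Sigma+H)$ over $\mu\in\mathbb R^d$ and $\Sigma\succeq0$. If there are several minimizers, any one may be used.

It is convenient to standardize the kernel. Put $Q=H^{-1}$. Under a law $\Gamma$, let $\iota$ be uniform on $\{1,\dots,n\}$, let $Z\sim N_d(0,I)$ be independent of $\iota$, and set
$$Y=y_\iota,\qquad X=Q^{1/2}Y+Z.$$
Let $g$ be the density of $X$. The estimator maximizes the affinity of $g$ with the density $f$ of $N(m,\Omega)$, where $m=Q^{1/2}\mu$ and $\Omega=I+Q^{1/2}\Sigma Q^{1/2}$. At the maximizer define
$$a=\int g^Af^B,\qquad \omega=(f/g)^B,\qquad d\nu=a^{-1}\omega(X)\,d\Gamma .$$
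Conditional laws given $X$ are the same under $\nu$ and $\Gamma$. Finally put
$$K=(I+Q)^{-1},\qquad R=Y-KQ^{1/2}X=Q^{-1/2}(KX-Z).$$
If $Y$ were $N(0,I)$, the residual $R$ would be $N(0,K)$ and independent of $X$.

Weighted forms of the estimating equation are familiar (Markatou et al., 1998). We need the following exact version.

**Lemma 1.** *For any data and any $H\succ0$ the estimator exists, and*
$$\hat\mu_H=E_\nu Y,\qquad \hat\Sigma_H\succeq A\,\mathrm{Cov}_\nu Y,\qquad E_\nu ZZ^T\preceq A^{-1}I. \tag{2}$$
*Moreover $E_\nu R=K\hat\mu_H$, and*
$$\mathrm{Cov}_\nu R-K=K(\hat\Sigma_H-I)K+D,\qquad\text{where } 0\preceq D\preceq B\,\mathrm{Cov}_\nu(E[R|X]). \tag{3}$$

**Proof:** First maximize over all $m$ and all $\Omega\succ0$, and define $\hat\Sigma_H=Q^{-1/2}(\Omega-I)Q^{-1/2}$. By (1), the affinity tends to zero if $|m|\to\infty$ or an eigenvalue of $\Omega$ tends to $0$ or $\infty$. So a maximizer exists, and the estimating equations give $E_\nu X=m$ and $\mathrm{Cov}_\nu X=\Omega$.

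Let $\bar Z=E[Z|X]=-\nabla\log g(X)$. The density of $X$ under $\nu$ has logarithmic gradient $-A\bar Z-B\Omega^{-1}(X-m)$. All integrands below have Gaussian decay. Integrating this gradient by parts against $1$ and $X-m$ gives
$$E_\nu Z=0,\qquad E_\nu Z(X-m)^T=I.$$
Hence $\Delta=\bar Z-\Omega^{-1}(X-m)$ is centred and uncorrelated with $X$ under $\nu$. Put $\Theta=E_\nu\Delta\Delta^T$. Since $\nabla\log\omega=B\Delta$ and $E[ZZ^T|X]=I+\nabla^2g/g$,
$$E_\nu ZZ^T=I-a^{-1}\!\int\nabla\omega\,\nabla g^T=I+B\,E_\nu\Delta\bar Z^T=I+B\Theta.$$
As $\Theta\preceq E_\nu ZZ^T$, the last claim in (2) follows.

Put $D=BQ^{-1/2}\Theta Q^{-1/2}$. From $Q^{1/2}Y=X-Z$ and $Q^{1/2}R=KX-Z$ we obtain both stated means, and
$$\mathrm{Cov}_\nu Y=\hat\Sigma_H+D,\qquad \mathrm{Cov}_\nu R=K\hat\Sigma_HK+QK^2+D .$$
Each of $E[Y|X]$ and $E[R|X]$ is an affine function of $X$ minus $Q^{-1/2}\Delta$, so each has covariance at least $D/B$. Together with $QK^2=K-K^2$, this proves (2) and (3). In particular $\hat\Sigma_H\succeq0$, so the constrained and unconstrained problems have the same maximizers. $\square$

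## 3 The Estimator with a Fixed Bandwidth Matrix

A narrow kernel makes the fit degenerate even without outliers. A kernel that is wide in some direction lets the outliers hide along that direction. These two failures cover all bandwidth matrices.

**Theorem 1.** *Let $1/n\le\epsilon\le1/2$. With probability at least $1-ne^{-d/4}$, for every $H\succ0$ there is an $\epsilon$-contaminated sample on which*
$$|\Sigma_0^{-1/2}(\hat\mu_H-\mu_0)|^2+\|\Sigma_0^{-1/2}\hat\Sigma_H\Sigma_0^{-1/2}\|\ \ge\ c\,\frac{\epsilon d}{\log n}.$$

Thus a bounded error requires $\log n$ to be at least of order $\epsilon d$, even if $H$ is chosen with knowledge of $\mu_0$, $\Sigma_0$, $\epsilon$ and the clean sample.

**Proof:** By equivariance take $\mu_0=0$ and $\Sigma_0=I$. With the stated probability, $|\tilde y_i|\ge\sqrt d/2$ for all $i$. Let $t^2=\|H\|$, with corresponding unit eigenvector $v$.

*Narrow kernels.* Use the clean sample, and put $w^2=|\hat\mu_H|^2+\|\hat\Sigma_H\|+t^2$. Suppose $w^2\le d/16$, so that $|\tilde y_i-\hat\mu_H|\ge\sqrt d/4$. Apply (1) with the hyperplane bisecting these two points. The affinity of $N(\tilde y_i,H)$ with the fitted density is then at most $2e^{-cd/w^2}$. Subadditivity of $x^A$ gives $a\le2n^{1-A}e^{-cd/w^2}$.

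On the other hand, the parameter $(\tilde y_1,0)$ has affinity at least $n^{-A}$. So in all cases $w^2\ge c_1d/\log n$ for a constant $c_1>0$. This proves the claim when $t^2\le c_1d/(2\log n)$.

*Wide kernels.* It remains to make the left side at least $c\epsilon t^2$. Let $j=\lfloor\epsilon n\rfloor$ and keep the first $n-j$ points. Put $u_i=Q^{1/2}\tilde y_i$ and $g_0=n^{-1}\sum_{i\le n-j}\phi(\cdot-u_i)$. Let $f'$ and $\nu'$ be the fit and the tilted law for the kept points, and let $a'=\int g_0^Af'^B$.

Let $\sigma_i\in\{-1,1\}$ be the sign of $v^T\tilde y_i$. By (2) and Chebyshev's inequality, the event $F=\{\sigma_\iota v^TZ\ge-\sqrt{2/A}\}$ has $\nu'(F)\ge1/2$. Choose a set $J$ of $j$ kept indices with $\nu'(F,\iota\in J)\ge\epsilon/4$. Complete the sample with the points $\tilde y_i+\sigma_itv$, $i\in J$.

Since $Q^{1/2}tv=v$, the new density satisfies $g\ge g_0+cg_1$ with $c\le1$, where
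$$g_1(x)=n^{-1}\sum_{i\in J}\phi(x-u_i)\,1\{\sigma_iv^T(x-u_i)\ge-\sqrt{2/A}\}\le g_0(x).$$
Using $(1+x)^A\ge1+(2^A-1)x$ on $[0,1]$, we get
$$a\ge\int g^Af'^B\ge a'\{1+c\,\nu'(F,\iota\in J)\}\ge a'(1+c\epsilon).$$
Under the new fit $f$, the kept points have total $\nu$-mass
$$a^{-1}\!\int g_0(f/g)^B\le a^{-1}\!\int g_0^Af^B\le a'/a.$$
So the new points have mass at least $c\epsilon$, and each satisfies $|v^Ty|\ge t$. By (2),
$$|\hat\mu_H|^2+A^{-1}\|\hat\Sigma_H\|\ge E_\nu(v^TY)^2\ge c\epsilon t^2.\qquad\square$$

## 4 Choice of the Bandwidth Matrix

For $Q\succeq0$, let $\mathrm{sp}(Q)$ be the median of the $n^2$ numbers $|y_i-y_j|_Q^2$. Fix a number $\tau\ge1$.

**Definition 1.** A matrix $H\succ0$ is *admissible* if $v^THv\ge\mathrm{sp}(vv^T)$ for all $v\in\mathbb R^d$, and $\mathrm{sp}(H^{-1})\le\tau$.

The first condition makes the kernel at least as wide as the data in every direction. The second limits the total resolution, which may be shared among directions in any way.

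**Definition 2.** For admissible $H$, let
$$\Lambda(H)=\inf\{t\ge0:\ \hat\Sigma_H\preceq t\,\hat\Sigma_{H'}\text{ for every admissible }H'\}.$$
A *selected bandwidth* is any admissible $\hat H$ with $\Lambda(\hat H)\le\inf_H\Lambda(H)+1/n$. The *selected estimator* is $(\hat\mu,\hat\Sigma)=(\hat\mu_{\hat H},\hat\Sigma_{\hat H})$.

The rule seeks the fitted covariance that comes closest to being the smallest in the Loewner order. It is similar in spirit to tuning by minimum estimated variance (Hong and Kim, 2001). An invertible affine map $y\mapsto My+y_0$ acts by $H\mapsto MHM^T$ and preserves both definitions. Hence the set of selected estimates is affine equivariant.

## 5 Uniform Convergence of the Smoothed Data Density

Fix $\gamma\in(1/2,1)$, and put $\kappa=n/d$ and $b=(1-\gamma)/5$. Let $y_i^\circ=\tilde\Sigma^{-1/2}(\tilde y_i-\tilde\mu)$. Their empirical law $P^\circ$ has mean zero and covariance $I$ exactly. We need three properties of it.

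**(R1)** For every matrix $M$ with $d$ columns and $\|M\|_F^2\le801\tau$,
$$\rho^2\Big(n^{-1}\sum_iN(My_i^\circ,I),\ N(0,I+MM^T)\Big)\le\kappa^{-\gamma}.$$

**(R2)** Every set $J$ of $j\ge n\kappa^{-\gamma}$ indices satisfies $\|\sum_{i\in J}y_i^\circ y_i^{\circ T}\|\le70\,j\log(en/j)$.

**(R3)** Every slab of width $1/10$ has $P^\circ$-mass at most $1/10$.

We use the following standard facts.

**(F1)** A 1-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**(F2)** For $j\ge d$, a $j\times d$ standard normal matrix has expected norm at most $\sqrt j+\sqrt d$. Its singular values lie within $\sqrt d+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Suppose a class of sets has at most $\mathcal S$ traces on any $2n$ points. Then, with probability at least $1-8e^{-t}$, every set $F$ in the class satisfies
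$$|P_n(F)-P(F)|^2\le4\max\{P_n(F),P(F)\}\,(\log\mathcal S+t)/n,$$
where $P_n$ is the empirical law of $n$ independent draws from $P$ (Boucheron et al., 2005, Theorem 5.1).

**Lemma 2.** *There is $c_\gamma>0$ such that, if $1\le\tau\le c_\gamma\log\kappa$, then (R1)–(R3) hold with probability at least $1-C\exp(-d\kappa^b)$.*

**Proof:** We may assume that the $\tilde y_i$ have law $\Phi=N(0,I)$. Let $P_n$ be their empirical law, and put
$$k=\log\kappa,\qquad r=\lceil d\kappa^b\rceil,\qquad N=\lceil\kappa^{2b}\rceil,\qquad\beta=450/b^2.$$
Taking $c_\gamma$ small makes $\kappa$ as large as we need.

*Step 1: four events.* Each of the following fails with probability at most $Ce^{-r}$.

(a) $|\tilde\mu|+\|\tilde\Sigma-I\|\le C\sqrt{r/n}$.

(b) $\|\sum_{i\in J}\tilde y_i\tilde y_i^T\|\le16j\log(en/j)$ whenever $|J|=j\ge r$.

(c) Whenever $0\preceq P\preceq I$ and $\mathrm{tr}P\le k$, fewer than $r$ indices have $|\tilde y_i|_P^2>25k$.

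(d) $(\sqrt{P_n(F)}-\sqrt{\Phi(F)})^2\le CNk/\kappa$ for every intersection $F$ of at most $N$ half-spaces.

Event (a) follows from (F1) and (F2). For (b), use (F2) with $t^2=4j\log(en/j)$, and take a union bound over $j$ and the at most $(en/j)^j$ sets of size $j$.

For (c), fix $J$ of size $r$. The function $\sup_P(\sum_J|\tilde y_i|_P^2)^{1/2}$ is 1-Lipschitz, and by (F2) its mean is at most $2\sqrt{kr}$. So it exceeds $5\sqrt{kr}$ with probability at most $e^{-9kr/2}$. There are at most $e^{2kr}$ such sets $J$.

For (d), use (F3) with $\mathcal S\le(2e\kappa)^{2dN}$ and $t=r$.

Now (a) and (b) give (R2), while (a) and (d) give (R3).

*Step 2: the kernel as a random partition.* Let $\beta\|M\|_F^2\le2bk/3$, and put $G=(I+\beta MM^T)^{-1}$. Let $\pi$ be the density of $N(0,G^{-1})$, and $L_y(x)=\phi(x-My)/\pi(x)$.

We use the Poisson representation of a kernel (Maddison, 2016; Li and El Gamal, 2018). Let $\xi_1,\xi_2,\dots$ be independent draws from $\pi$. Let $T_1<T_2<\cdots$ be the times of an independent unit rate Poisson process. Define
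$$j(y)=\arg\min_jT_j/L_y(\xi_j).$$
The points $(\xi_j,T_j/L_y(\xi_j))$ form a Poisson process with intensity $\phi(x-My)\,dx\,dt$. Hence $\xi_{j(y)}\sim N(My,I)$, and the minimum value is a standard exponential variable.

Let $j_N(y)$ be the minimizer over $j\le N$, with ties broken by index. The term $|My|^2/2$ in $\log L_y(\xi_j)$ does not depend on $j$. So $j_N(y)$ is the index of the largest of $N$ affine functions of $y$, and (d) applies to each of its $N$ level sets, for every realization of $(\xi,T)$. By data processing and convexity, the laws of $\xi_{j_N(Y)}$ under $Y\sim P_n$ and under $Y\sim\Phi$ are at squared Hellinger distance at most $CN^2k/\kappa$.

*Step 3: the truncation error.* Put $s(y)=y^TM^TGMy$. Then
$$\log L_y(My+Z)\le\tfrac12\beta\|M\|_F^2+\tfrac12s(y)+Z^TGMy,$$
and the last term is centred normal with variance at most $s(y)$.

Suppose $s(y)\le b^2k/18$. Then $L_y(\xi_{j(y)})\le\kappa^b$ except with probability $1/\kappa$. The exponential minimum is at most $k$ except with probability $1/\kappa$. On both events, $T_{j(y)}\le k\kappa^b\le N/2$. Since $\Pr(T_N\le N/2)\le e^{-N/8}\le1/\kappa$, we get $\Pr\{j(y)\ne j_N(y)\}\le3/\kappa$.

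The matrix $P=\beta M^TGM$ satisfies the conditions in (c), and $25k/\beta=b^2k/18$. So the remaining points $y$ have $P_n$-mass at most $r/n$. By (F1) they have $\Phi$-mass at most $e^{-8k}$. Combining this with Step 2,
$$\rho^2\Big(n^{-1}\sum_iN(M\tilde y_i,I),\ N(0,I+MM^T)\Big)\le Ck\kappa^{4b-1}. \tag{4}$$

*Step 4: standardization.* Let $M$ be as in (R1). For small $c_\gamma$, (4) applies to $M'=M\tilde\Sigma^{-1/2}$. After a translation, it compares the mixture in (R1) with $N(-M'\tilde\mu,I+M'M'^T)$. The Kullback–Leibler divergence of this normal law from $N(0,I+MM^T)$ is at most
$$|M'\tilde\mu|^2+\|M(\tilde\Sigma^{-1}-I)M^T\|_F^2\le Ck^2r/n,$$
because both covariances dominate $I$. For large $\kappa$, the total squared distance is therefore below $\kappa^{5b-1}=\kappa^{-\gamma}$. $\square$

## 6 Efficiency and Robustness of the Selected Estimator

Put
$$\delta=\epsilon+(d/n)^\gamma,\qquad \ell=\log\frac1\delta+\frac{\log n}\tau,\qquad\eta=\delta\ell. \tag{5}$$
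In Lemmas 3–7 we assume that (R1)–(R3) hold and that $\delta$ and $\eta$ are below a small constant. By equivariance we take $\tilde\mu=0$ and $\tilde\Sigma=I$, so that the clean sample is $y_1^\circ,\dots,y_n^\circ$. The lemmas are deterministic and hold for every $\epsilon$-contaminated sample. Let
$$\mathcal Q=\{Q\succ0:\ \|Q\|\le800,\ \mathrm{tr}\,Q\le800\tau\}.$$

**Lemma 3.** *If $H$ is admissible, then $H^{-1}\in\mathcal Q$. If $Q\succ0$, $\|Q\|\le1/8$ and $\mathrm{tr}\,Q\le\tau/8$, then $Q^{-1}$ is admissible.*

**Proof:** It suffices to show that $1/800\le\mathrm{sp}(Q)\le8$ whenever $Q\succeq0$ has trace one. The contamination changes at most a fraction $2\epsilon\le1/10$ of the pairs. Over the clean differences $z=y_i^\circ-y_j^\circ$, the average of $|z|_Q^2$ is $2$. So at most a quarter of them exceed $8$, which gives the upper bound.

Let $Q=\sum_lp_lv_lv_l^T$ be a spectral decomposition. By (R3), the average of $\sum_lp_l1\{|v_l^Tz|\le1/20\}$ is at most $1/10$. This sum is therefore at least $1/2$ for at most a fifth of the clean pairs. All other clean pairs have $|z|_Q^2\ge1/800$. $\square$

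**Lemma 4.** *For $Q\in\mathcal Q$,*
$$1-a\le C\delta,\qquad\rho^2(g,f)\le C\delta,\qquad|m|\le1,\qquad I\preceq\Omega\preceq CI.$$
*The fit is unique and depends continuously on $Q$.*

**Proof:** Let $f_0$ be the density of $N(0,I+Q)$. By (R1),
$$\rho(g,f_0)\le\kappa^{-\gamma/2}+\sqrt{2\epsilon}\le2\sqrt\delta.$$
The weighted arithmetic–geometric mean inequality gives, for $x,y\ge0$,
$$\min(A,B)(\sqrt x-\sqrt y)^2\le Ax+By-x^Ay^B\le\max(A,B)(\sqrt x-\sqrt y)^2.$$
Since $f$ has at least the affinity of $f_0$, the first two bounds follow. Then $\rho(f,f_0)\le C\sqrt\delta$, and comparing one-dimensional marginals bounds $m$ and $\Omega$ from above. Lemma 1 gives $\Omega\succeq I$.

Suppose there are two maximizers. Join them by a segment $f_{(t)}$, $0\le t\le1$, in the natural parameter of the normal family, and let $\Psi(t)$ be the log partition function. The quantity
$$\log\int\sqrt{f_{(0)}f_{(t)}}=\Psi(t/2)-\tfrac12\Psi(0)-\tfrac12\Psi(t)$$
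is nonincreasing, by convexity of $\Psi$. Hence $\|g-f_{(t)}\|_1\le C\sqrt\delta$ along the whole segment.

Let $q=\partial_t\log f_{(t)}$. This is a nonzero polynomial of degree at most two, centred under $f_{(t)}$. The second derivative of the log affinity is at most
$$B^2\,\frac{\int g^Af_{(t)}^Bq^2}{\int g^Af_{(t)}^B}-B\int f_{(t)}q^2.$$
Gaussian hypercontractivity gives $\|q\|_p\le(p-1)\|q\|_2$ for $p\ge2$, in any dimension (Janson, 1997, Theorem 5.10). Here the norms are taken under $f_{(t)}$. Since $g^A\le f_{(t)}^A+|g-f_{(t)}|^A$, Hölder's inequality gives
$$\int g^Af_{(t)}^Bq^2\le\|q\|_2^2+\|g-f_{(t)}\|_1^A\|q\|_{2/B}^2\le(1+C\delta^{A/2})\|q\|_2^2.$$
The denominator is at least $1-C\sqrt\delta$, and $B<1$. So the log affinity is strictly concave on the segment, a contradiction.

Continuity follows from uniqueness, because $(m,\Omega)$ stays in a compact set and the affinity is jointly continuous. $\square$

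Adjoin a variable $Z'\sim N(0,1)$ that is independent of $(\iota,Z)$ under both $\Gamma$ and $\nu$. For a unit vector $v$ put
$$U=v^TR+Z',\qquad\sigma^2=v^TKv+1.$$
Let $E^\circ$ denote the analogue of $E_\Gamma$ for the clean sample. Then $E^\circ U=0$ and $E^\circ U^2=\sigma^2$ exactly.

The next lemma is the form of transparency that we need. Although the weights may fluctuate by order $\sqrt\delta$, they change the law of the residual only by order $\delta$.

**Lemma 5.** *For $Q\in\mathcal Q$, $|v|=1$ and any function $\psi$ with $|\psi|\le1$,*
$$|E_\nu\psi(U)-E^\circ\psi(U)|\le C\delta,\qquad\mathrm{Var}_\nu\,E[\psi(U)|X]\le C\delta.$$

**Proof:** Apply (R1) to the matrix $Q^{1/2}$ with the extra row $v^T$. The pair $(X,U)$ is a function of $(X,v^TY+Z')$. So its law under $\Gamma$ is within Hellinger distance $2\sqrt\delta$ of $f_0\otimes N(0,\sigma^2)$, and hence within $4\sqrt\delta$ of $g\otimes N(0,\sigma^2)$.

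Let $e(X)=E[\psi(U)|X]-\int\psi\,dN(0,\sigma^2)$. Then $|e|\le2$. Also $|e(x)|$ is at most twice the Hellinger distance between the law of $U$ given $X=x$ and $N(0,\sigma^2)$. Therefore $E_\Gamma e^2\le64\delta$.

Put $s=\sqrt{f/g}$, so that $E_\Gamma(s-1)^2\le C\delta$. Since $\omega$ lies between $1$ and $s^2$,
$$|\omega-1|\le2|s-1|+(s-1)^2,\qquad\omega\le2+2(s-1)^2. \tag{6}$$
The first inequality and Cauchy–Schwarz give $E_\Gamma|(\omega-1)e|\le C\delta$. Thus
$$|E_\nu\psi(U)-E_\Gamma\psi(U)|=|E_\Gamma(\omega/a-1)e|\le C\delta.$$
Also $|E_\Gamma\psi(U)-E^\circ\psi(U)|\le2\epsilon$. The second inequality in (6) gives $E_\nu e^2\le C\delta$. $\square$

Let $T=C_1\sqrt\ell$, where $C_1$ is a large constant depending only on $\lambda$. We claim that
$$E^\circ[U^2\,1\{|U|>T\}]\le C\eta. \tag{7}$$
Indeed, $U$ is $(Kv)^TY$ plus a centred normal variable of variance at most $2$. By (R2), any $\lceil\delta n\rceil$ clean points contribute at most $C\delta\log(1/\delta)$ to $E^\circ((Kv)^TY)^2$. For large $C_1$, fewer than that many points can therefore have $|(Kv)^Ty_i^\circ|>T/2$. Now (7) follows from the normal tail bound and the inequality
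$$(x+y)^21\{|x+y|>T\}\le4x^21\{|x|>T/2\}+4y^21\{|y|>T/2\}.$$

Let $\bar U$ be $U$ clipped to $[-T,T]$. Lemma 5 and (7) give
$$|E_\nu\bar U|\le C\delta\sqrt\ell,\quad|E_\nu\bar U^2-\sigma^2|\le C\eta,\quad\mathrm{Var}_\nu E[\bar U|X]\le C\eta,\quad\nu(|U|>T)\le C\delta. \tag{8}$$

**Lemma 6.** *If $H^{-1}\in\mathcal Q$, then $\hat\Sigma_H\succeq(1-C\eta)I$. If also $\hat\Sigma_H\preceq(1+\zeta)I$ for some $\zeta\ge\eta$, then $|\hat\mu_H|\le C\sqrt{\delta\zeta}$.*

**Proof:** Put $V=E_\nu\mathrm{Cov}(R|X)$ and $\Xi=\mathrm{Cov}_\nu E[R|X]$. Clipping does not increase a variance, so (8) gives
$$v^TVv+1=E_\nu\mathrm{Var}(U|X)\ge\mathrm{Var}_\nu\bar U-\mathrm{Var}_\nu E[\bar U|X]\ge\sigma^2-C\eta.$$
That is, $V\succeq K-C\eta I$. By (3),
$$K(\hat\Sigma_H-I)K=(V-K)+(\Xi-D)\succeq-C\eta I+A\Xi. \tag{9}$$
Since $K\succeq I/801$, the first claim follows.

Under the additional hypothesis, (9) gives $\Xi\preceq C\zeta I$. Then (3) gives $\mathrm{Var}_\nu U\le\sigma^2+C\zeta$. Since $(U-\bar U)^2\le U^2-\bar U^2$,
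$$E_\nu(U-\bar U)^2\le C\zeta+(E_\nu U)^2.$$
The variable $U-\bar U$ vanishes outside an event of $\nu$-probability $C\delta$. So
$$|E_\nu U|\le C\delta\sqrt\ell+C\sqrt\delta\,(\sqrt\zeta+|E_\nu U|).$$
For small $\delta$ this yields $|E_\nu U|\le C\sqrt{\delta\zeta}$. Finally $E_\nu U=v^TK\hat\mu_H$, and $v$ is arbitrary. $\square$

It remains to find one bandwidth matrix that handles all directions together. Resolving one direction changes the weights, and this can create a bias in another direction. We therefore look for a fixed point.

**Lemma 7.** *There is an admissible $H_*$ with $\hat\Sigma_{H_*}\preceq(1+C\eta)I$.*

**Proof:** *Step 1: the fixed point.* Let $\mathcal P=\{P\succeq0:\mathrm{tr}P=1\}$. For $P\in\mathcal P$ put
$$Q(P)=\tfrac1{16}\{\min(\tau P,I)+I/d\},$$
where the minimum acts on eigenvalues. By Lemma 3, $Q(P)^{-1}$ is admissible.

Let $\mathcal M(P)=E_\nu RR^T-K$, computed at $Q(P)$. Writing $\phi_i=\phi(\cdot-Q^{1/2}y_i)$, we have $g\ge\phi_i/n$, and hence
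$$\phi_i\,\omega\le n^B\phi_i^Af^B. \tag{10}$$
By Lemma 4, (10) and dominated convergence, $\mathcal M$ is continuous.

Let $\Pi$ be the Frobenius projection onto $\mathcal P$. By Brouwer's theorem some $P$ satisfies $P=\Pi(P+\mathcal M(P))$. This $P$ maximizes $P'\mapsto\mathrm{tr}(P'\mathcal M(P))$ over $\mathcal P$, so
$$\lambda_{\max}(\mathcal M(P))=\mathrm{tr}(P\mathcal M(P)).$$

Fix this $P$, and put $Q=Q(P)$ and $H_*=Q^{-1}$. Use coordinates in a common orthonormal eigenbasis of $P$ and $Q$, with eigenvalues $p_j$ and $q_j$. Let $U_j=R_j+Z'$. By (8),
$$\lambda_{\max}(\mathcal M(P))\le C\eta+E_\nu W,\qquad\text{where } W=\sum_jp_jU_j^2\,1\{|U_j|>T\}. \tag{11}$$
By (6) and (7),
$$E_\nu\min(W,T^2)\le C(E^\circ W+\epsilon T^2+\delta T^2)\le C\eta. \tag{12}$$

*Step 2: the tail of $W$.* We have $|U_j|\le|Y_j|+|Z_j|+|Z'|$. If $\tau p_j\ge1$, then $q_j\ge1/16$ and so $Y_j^2\le32(X_j^2+Z_j^2)$. Otherwise $p_j\le16q_j/\tau$. Hence
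$$W\le C\big(|X|_P^2+|Z|_P^2+Z'^2+|Y|_Q^2/\tau\big). \tag{13}$$

Hölder's inequality gives $\nu(X\in F)\le a^{-1}f(F)^B$ for any set $F$. Since $E_\Gamma\omega^{1/B}=1$, it also gives $\nu(F')\le a^{-1}\Gamma(F')^A$ for any event $F'$. A normal vector $\xi$ with bounded mean and bounded covariance satisfies $E\exp(|\xi|_P^2/C)\le C$, by Jensen's inequality with the weights $p_j$. So, by Lemma 4, each of the first three terms in (13) exceeds $t$ with $\nu$-probability at most $Ce^{-t/C}$.

For the last term, apply (1) with the hyperplane bisecting $0$ and $Q^{1/2}y_i$. This gives $\int\phi_i^Af^B\le C\exp(-|y_i|_Q^2/C)$. By (10),
$$\nu(|Y|_Q^2>\tau t)\le Cn^Be^{-\tau t/C}.$$
Since $\tau\ge1$, we conclude that $\nu(W>t)\le Ce^{-t/C}$ for all $t\ge C(\log n)/\tau$. These constants do not involve $C_1$. For large $C_1$, therefore,
$$\int_{T^2}^\infty\nu(W>t)\,dt\le C\delta.$$
With (11) and (12), this shows that $\mathcal M(P)\preceq C\eta I$. By (3), $K(\hat\Sigma_{H_*}-I)K\preceq\mathcal M(P)$, and the lemma follows. $\square$

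We can now state the main theorem.

**Theorem 2.** *Fix $\lambda\in(-1,0)$ and $\gamma\in(1/2,1)$. There are constants $c,C>0$, depending only on $\lambda$ and $\gamma$, with the following property. Let $\delta$ and $\ell$ be as in (5), and suppose that*
$$1\le\tau\le c\log(n/d),\qquad\delta\ell\le c.$$
*Then, with probability at least $1-C\exp\{-d(n/d)^{(1-\gamma)/5}\}$, for every $\epsilon$-contaminated sample a selected bandwidth exists, and every selected estimator satisfies*
$$|\tilde\Sigma^{-1/2}(\hat\mu-\tilde\mu)|\le C\delta\sqrt\ell,\qquad\|\tilde\Sigma^{-1/2}\hat\Sigma\,\tilde\Sigma^{-1/2}-I\|\le C\delta\ell.$$

**Proof:** By Lemma 2, (R1)–(R3) hold with the stated probability. The hypotheses give $\ell\ge1$, so $\delta$ and $\eta$ are both small and Lemmas 3–7 apply. Standardize as before.

By Lemmas 3 and 6, $\hat\Sigma_H\succeq(1-C\eta)I$ for every admissible $H$. With Lemma 7 this gives $\Lambda(H_*)\le1+C\eta$. Since $1/n\le\eta$, any selected $\hat H$ has $\Lambda(\hat H)\le1+C\eta$. Therefore
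$$(1-C\eta)I\preceq\hat\Sigma\preceq\Lambda(\hat H)\,\hat\Sigma_{H_*}\preceq(1+C\eta)I.$$
The second part of Lemma 6 now gives $|\hat\mu|\le C\sqrt{\delta\eta}=C\delta\sqrt\ell$. $\square$

In the two corollaries $n\to\infty$, and both $d$ and $\epsilon$ may depend on $n$. Norms are computed in coordinates where $\Sigma_0=I$. The statements hold uniformly over the contamination.

**Corollary 1 (efficiency).** *Take $\tau=1$. If $d\log^3n\le n$ and $\epsilon\log n=o(\sqrt{d/n})$, then*
$$|\hat\mu-\tilde\mu|+\|\hat\Sigma-\tilde\Sigma\|=o_P(\sqrt{d/n}).$$
*Consequently, the ratio of the error of the selected estimator to that of the clean MLE tends to one in probability. This holds for $\mu$ in the Euclidean norm, and for $\Sigma$ in the operator and Frobenius norms. For fixed $d$, the two estimators have the same limiting normal distribution.*

**Proof:** Take $\gamma=9/10$. Then $\ell\le2\log n$ and $(d/n)^{2/5}\log n\to0$, so $\delta\ell=o(\sqrt{d/n})$. The errors of the MLE have exact orders $\sqrt{d/n}$, $\sqrt{d/n}$ and $d/\sqrt n$ in the three norms, and $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$. $\square$

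**Corollary 2 (robustness).** *Fix $\theta>0$ and suppose $n\ge d^{1+\theta}$. Take $\tau=c\log(n/d)$, with $c$ from Theorem 2 at $\gamma=9/10$. If $\epsilon$ is below a constant depending on $\lambda$ and $\theta$, then*
$$|\hat\mu-\mu_0|=O_P\Big(\sqrt{d/n}+\epsilon\sqrt{\log(1/\epsilon)}\Big),\qquad\|\hat\Sigma-\Sigma_0\|=O_P\Big(\sqrt{d/n}+\epsilon\log(1/\epsilon)\Big).$$

**Proof:** Here $(\log n)/\tau$ is bounded, so $\ell=O(\log(1/\delta))$. Also $(d/n)^{9/10}\log(n/d)=O(\sqrt{d/n})$. Add the error of the clean MLE to the bounds of Theorem 2. $\square$

**Remark 1.** No estimator improves on the rate $\sqrt{d/n}+\epsilon$ for either parameter (Chen et al., 2018). So Corollary 2 is optimal up to the logarithms of $1/\epsilon$. Depth based estimators avoid these logarithms. What Theorem 2 adds to a rate statement is closeness to the clean MLE itself, below the level of the sampling error, for the mean and the covariance together.

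## 7 Concluding Remarks

Under the normal model, the curse of dimensionality for the smoothed minimum Hellinger distance estimator comes from fixing the bandwidth matrix. Once that matrix may respond to the contamination, the required sample size falls from exponential to nearly linear in $d$. The kernel and the objective function remain those of Basu and Lindsay (1994).

The result has several limits.

- The constants from the proof are very conservative and should not be read as tuning advice.
- The fraction $\epsilon$ must be small, and we have not determined the breakdown point.
- We treat only $\alpha=0$, the case in which the Gaussian kernel is known to be transparent.
- Lemma 7 is not constructive. A fast algorithm should not be expected at these sample sizes, since Diakonikolas et al. (2017) give statistical query evidence that robust covariance estimation in operator norm is hard with substantially fewer than $d^2$ observations. Whether a good bandwidth matrix can be computed quickly from a larger polynomial sample remains open.
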